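# Simulating Any Permutation-Invariant Neural Network with Polynomial-Size Deep Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Sets process $n$ points in $\mathbb R^d$ by encoding each point, summing the codes, and applying a second network to the sum. Zweig and Bruna proved that with complex-analytic activations this architecture is exponentially weaker than networks that look at pairs of points, and conjectured the same for other activations. Later work showed that the sum can have small dimension, but gave no polynomial bound on the network that reads it.

We show that for ReLU activations there is no such separation. If a Lipschitz permutation-invariant function on the cube is approximated by any ReLU network of size $s$, then it is approximated *uniformly* by a Deep Sets network of size $\tilde O(nds+\mathrm{poly}(n,d))$ with a single sum. Each point contributes $\tilde O(nd)$ numbers of logarithmic precision, and the encoder does not depend on the target. Two lower bounds show that this dimension is nearly optimal, and that the factor $nd$ in the size is unavoidable for black-box simulations when $d\ge2$.

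## 1 Introduction

A standard way to make a neural network invariant to the order of its inputs $X=(x_1,\dots,x_n)$ is the Deep Sets architecture [ZKR+17],
$$X\mapsto\rho\Big(\sum_{i=1}^n\phi(x_i)\Big),\qquad \phi:\mathbb R^d\to\mathbb R^L .$$
The number $L$ is the *latent dimension*. The same operation is the aggregation step of many graph neural networks (GNNs). Relational networks [SRB+17] and attention layers instead let pairs of points interact before summing. Both kinds of architecture are universal, so any difference in their expressive power is a difference in size.

Zweig and Bruna [ZB22] exhibited such a difference. They gave a function that a small relational network approximates, but that Deep Sets with complex-analytic activations can approximate only with exponential latent dimension. They conjectured that the separation survives without analyticity. It has since been shown that latent dimension alone is no obstacle: $L=\mathrm{poly}(n,d)$ [WYL+24], and even $L=2nd+1$ [AGA+23], suffices when $\rho$ is an arbitrary continuous function. These proofs obtain $\rho$ by inverting an injective map, and do not give a polynomial-size network for it. The question of size has therefore remained: *are ReLU Deep Sets superpolynomially larger than pairwise networks, or than unrestricted networks, on some function of real inputs?*

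A similar gap once existed for GNNs, whose simulation of the Weisfeiler-Lehman test relied on injectivity and universal approximation. Aamand et al. [ACI+22] closed it. They represent a multiset as a sum of one-hot vectors, and then replace these long vectors by short pseudorandom codes that a small network computes on demand. We use their idea to answer the question above.

**Our Results.** Let $f$ be a $1$-Lipschitz invariant function that some ReLU network of size $s$ approximates within $\delta$, and let $\ell=\log(nd/\varepsilon)$. Our main result (Theorem 3.6) is a ReLU Deep Sets network whose error is at most $\delta+\varepsilon$ on *every* input. Its latent dimension is $O(nd\ell^3)$, its size is $O(nd\ell^3s)+\mathrm{poly}(n,d,\ell)$, and each latent coordinate needs only $O(\ell)$ bits. In particular, the conjectured separation is false for ReLU networks (Corollary 3.7). A simpler construction has larger latent dimension but adds only constant depth (Theorem 2.2).

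**Table 1.** Simulating an invariant network of size $s$ by sum pooling.

| Construction | Inputs | Sums | Latent dimension | Total size |
|---|---|---|---|---|
| [WYL+24] | real | one | $\mathrm{poly}(n,d)$ | no polynomial bound |
| [AGA+23] | real | one | $2nd+1$ | no polynomial bound |
| [SHL+26] | real | one | – | exponential in $nd$ |
| [Bha26] | Boolean | stacked | – | $s$ plus a nearly linear term |
| This paper | real | one | $O(nd\ell^3)$ | $O(nd\ell^3s)+\mathrm{poly}(n,d,\ell)$ |

We also give two lower bounds. Latent dimension $(n-1)d$ is necessary even for a pairwise network of size $O(d)$. Moreover, a simulation that uses the given network as a black box needs more than $\lfloor n/2\rfloor(d-1)$ copies of it. Our first construction uses $nd+1$ copies. All our results concern representation, and we make no claim about training.

**Related work.** The closest result is due to Bhattacharyya [Bha26], who compiles symmetric networks on *Boolean* inputs into *stacked* Deep Sets with a nearly linear additive overhead. Real inputs are harder because a continuous network cannot round them. Our second lower bound shows that this difficulty has an unavoidable cost for black-box simulations. Siegel et al. [SHL+26] show that Deep Sets match the worst-case approximation rates of unrestricted networks. Those rates are exponential in $nd$ and do not benefit from the target having a small network. Amir et al. [AGA+23] prove that piecewise linear encoders are never injective on multisets from the cube, so a ReLU encoder can be decoded only approximately. Cai et al. [CHYW23] simulate a self-attention layer by a GNN with a virtual node, using width $O(n^d)$ at constant depth. Corollary 3.8 gives polynomial size for every equivariant map with a polynomial-size ReLU approximation and a moderate Lipschitz constant.

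### 1.1 Preliminaries

**Notation.** Throughout, $n\ge2$, $0<\varepsilon\le1/2$, $\ell=\log(nd/\varepsilon)$, and $\tilde O$ hides powers of $\ell$. We write $[K]=\{0,\dots,K-1\}$, $\Omega=([0,1]^d)^n$, $\Phi(X)=\sum_i\phi(x_i)$, and $\mathrm{clip}(w)=\mathrm{ReLU}(w)-\mathrm{ReLU}(w-1)$. Floors, and addition of a scalar to a vector, act coordinatewise. Let
$$\mathrm{dist}(X,X')=\min_{\pi\in S_n}\max_i\|x_i-x'_{\pi(i)}\|_\infty .$$
A function is invariant and $\Lambda$-Lipschitz in the maximum norm exactly when it is $\Lambda$-Lipschitz for $\mathrm{dist}$.

**Networks and circuits.** A ReLU network is an acyclic graph whose nodes compute affine functions, optionally followed by a ReLU. Its size counts nodes and edges, and its depth is the length of a longest path. Threshold circuits have polynomially bounded integer weights. Iterated addition and comparison of binary integers have threshold circuits of constant depth and polynomial size [CSV84].

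**Targets.** A *target* is an invariant $\Lambda$-Lipschitz function $f:\Omega\to[0,1]$, together with a ReLU network $g$ of size $s$ and depth $t$ such that $|f-g|\le\delta$ on $\Omega$. The network $g$ need not be invariant.

**Simulating a target with Deep Sets.** We recover the points from the sum and run $g$ on them. No single continuous decoder can always do this, so we use several, each with a flag that warns when it may be wrong.

**Definition 1.1 (Successful Pooling Scheme).** A pooling scheme consists of ReLU networks $\phi:[0,1]^d\to\mathbb R^L$, decoders $Y_r:\mathbb R^L\to\Omega$, and flags $F_r:\mathbb R^L\to[0,\infty)$, for $r\in[K]$. It is **successful** if for every $X\in\Omega$ and $z=\Phi(X)$:

- $F_r(z)<1$ implies $\mathrm{dist}(Y_r(z),X)\le\varepsilon$, and
- $F_r(z)=0$ for at least one $r$.

It *tolerates noise* $\eta$ if the same holds whenever $\|z-\Phi(X)\|_\infty\le\eta$.

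The next two statements are proved in Appendix A.

**Proposition 1.2.** *Given a successful scheme and a target, the network*
$$\rho(z)=\max_{r\in[K]}\big(\mathrm{clip}(g(Y_r(z)))-F_r(z)\big)$$
*satisfies $|\rho(z)-f(X)|\le\delta+\Lambda\varepsilon$ for all $X$ and $z$ as in Definition 1.1. The maximum costs size $O(K)$ and depth $O(\log K)$. At an additional error of $\varepsilon$, it can be replaced by a network of size $O(K/\varepsilon)$ and constant depth.*

**Lemma 1.3.** *Let $C$ be a threshold circuit of depth $h$ whose input is $q$ integers of $b$ bits, and let $K\ge2$. There are ReLU networks $C_r$ and $G_r\ge0$, for $r\in[K]$, such that for every $w\in[0,2^b-1]^q$:*

1. *all outputs of $C_r(w)$ lie in $[0,1]$;*
2. *if $G_r(w)<1$, then $C_r(w)=C(\lfloor w+r/K\rfloor)$;*
3. *$G_r(w)\ne0$ for at most $q$ values of $r$.*

*Each network can be given size $O(|C|+qb)$ and depth $O(h+b)$, or size $O(|C|+qb2^b)$ and depth $O(h)$. The weights are rationals of $O(b+\log K+\log|C|)$ bits.*

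Covering a cube by shifted grids in this way goes back to Kolmogorov [Kol57]. Related devices are used in ReLU approximation, for example in [Sie23].

### 1.2 Overview of Our Techniques

We first give an elementary construction of polynomial size, and then reduce its latent dimension to nearly the minimum.

**Construction 1 (Section 2).** Round each point to a grid. The sum of the one-hot vectors of the cells determines the rounded multiset, but it has about $\varepsilon^{-d}$ coordinates. We hash the cells into polynomially many buckets and store the name of each cell in its buckets, as in invertible Bloom lookup tables [GM11]. Rounding fails near a cell boundary. However, each of the $nd$ input coordinates spoils at most one shift of the grid, so one of $nd+1$ shifts works for the whole input.

**Construction 2 (Section 3).** Keeping a separate table for each shift is wasteful, so we average over the shifts. Each point then spreads unit mass over at most $d+1$ grid points, a discrete form of simplicial interpolation. The sum is a sparse nonnegative vector $\mu$ of exponential length, which we compress with random sign matrices. This raises three difficulties.

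First, arbitrary vectors of this length and sparsity need about $nd^2$ measurements for stable recovery. Second, the decoder cannot scan all coordinates. We handle both by recovering the marginals of $\mu$ along a binary tree on the bits of a grid point, a recursion used in group testing [NPR11]. The candidates at a node are pairs of strings found at its children, and iterative hard thresholding [BD09] selects among them. This process can generate only $2^{\tilde O(nd)}$ supports. As in model-based compressed sensing [BCDH10], $\tilde O(nd)$ measurements then work for all inputs at once.

Third, the matrices have exponentially many columns and cannot be stored in $\phi$. Following [ACI+22], we draw them from a small-bias space, so that a small threshold circuit computes any entry from a short seed.

## 2 First Construction: Constant-depth Simulation

Let $m=2^{b-1}$ be the least power of two that is at least $1/\varepsilon$. We write a point of $\{0,\dots,m\}^d$ as a string of $D=db$ bits. Let $p$ be a prime with $nD<p\le2nD$, and let $K=nd+1$.

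**Implementation of Neural Network.**

1. For $a\in[p]$ and $v\in\{0,1\}^D$, let $h_a(v)=\sum_{i=1}^Dv_ia^{i-1}\bmod p$. The code $C(v)$ has a *bucket* of $D+1$ coordinates for each $(a,j)\in[p]^2$. The bucket holds $(1,v)$ if $h_a(v)=j$, and zeros otherwise.
2. The encoder is $\phi(x)=(C_r(mx),G_r(mx))_{r\in[K]}$, with $C_r,G_r$ from Lemma 1.3.
3. The flag $F_r$ is the ReLU of the pooled coordinate $\sum_iG_r(mx_i)$.
4. The decoder $Y_r$ reads the table $\sum_iC_r(mx_i)$. A bucket is *pure* if its first entry $c$ is positive and each other entry is $0$ or $c$. A pure bucket displays a string $v$ and a multiplicity $c$. For each distinct displayed string, the decoder outputs $c$ copies of the point $v/m$, clipped to the cube.

**Correctness of Construction.**

**Lemma 2.1.** *The scheme is successful.*

*Proof.* Each point makes at most $d$ flags nonzero, so one of the $nd+1$ pooled flags is zero.

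Suppose $F_r<1$. Then $G_r(mx_i)<1$ for every $i$, so the table equals $\sum_iC(v^i)$ for $v^i=\lfloor mx_i+r/K\rfloor$. A nonempty bucket is pure exactly when all strings in it are equal. Equal strings use the same buckets, so a pure bucket displays the true multiplicity of its string.

Two distinct strings collide under $h_a$ for at most $D-1$ values of $a$, because their difference defines a nonzero polynomial of degree less than $D$ over $\mathbb F_p$. Since $(n-1)(D-1)<p$, every $v^i$ appears in a pure bucket. The decoder therefore lists the points $v^i/m$, and $\|v^i/m-x_i\|_\infty\le1/m\le\varepsilon$. ∎

**Complexity of the Network.** The test $h_a(v)=j$ compares a weighted sum of bits, of value less than $pD$, with at most $D$ constants. Hence $C$ has a constant-depth threshold circuit of polynomial size.

When $F_r<1$, each table entry $w$ is an integer in $\{0,\dots,n\}$, and the values $\mathrm{clip}(w-j)$ for $j\in[n]$ write it in unary. A constant-depth threshold circuit then marks the first pure bucket for each string, computes prefix sums of the multiplicities, and copies each string to its output positions. Threshold gates are simulated by ReLUs as in the proof of Lemma 1.3. The shallow versions of Lemma 1.3 and Proposition 1.2 now give the following.

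**Theorem 2.2.** *There is an explicit ReLU encoder $\phi$ of constant depth and size $\mathrm{poly}(n,d,1/\varepsilon)$ with the following property. For every target there is a ReLU network $\rho$ of depth $t+O(1)$ and size $O(nds)+\mathrm{poly}(n,d,1/\varepsilon)$ such that*
$$|\rho(\Phi(X))-f(X)|\le\delta+(\Lambda+1)\varepsilon\quad\text{for all }X\in\Omega .$$
*The network $\rho$ depends on the target only through $nd+1$ copies of $g$.*

**Remark 2.3.** The latent dimension here is $O(n^3d^4\log^3(1/\varepsilon))$. Packing each table into one number, in a base larger than $n$, would lower it to $2nd+2$. That number would need polynomially many bits of precision. The next construction gets nearly the same dimension with logarithmic precision.

## 3 Second Construction: Near-optimal Latent Dimension via Pseudo-randomness

We use the same generator as [ACI+22], with a much smaller bias.

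**Definition 3.1 (Small-bias Space [NN93]).** A random vector $a\in\{\pm1\}^H$ is *$\beta$-biased* if $|\mathbb E\prod_{i\in I}a_i|\le\beta$ for every nonempty set $I$ of coordinates.

**Theorem 3.2 ([HV06, Theorem 14], as restated in [ACI+22]).** *For all $H$ and $\beta$ there is a $\beta$-biased vector in $\{\pm1\}^H$ determined by a uniform seed of $O(\log H+\log(1/\beta))$ bits. Given the seed and an index, a constant-depth threshold circuit of size polynomial in the seed length computes that coordinate.*

Pad the points with zeros so that $d$ is a power of two. Let $b$ be the least power of two with $m:=2^{b-1}\ge2nd/\varepsilon$. Put $D=db$ and $N=nD$, so that $b=O(\ell)$ and $N=O(nd\ell)$. Let $\eta$ be the largest power of two that is at most $1/(512\,ndD)$, and put
$$M=2nd/\eta,\qquad\theta=1/(16nd),\qquad v_r(x)=\lfloor mx+r/M\rfloor\quad(r\in[M]).$$
We view $v_r(x)$ both as a grid point and as a string of $D$ bits, with $b$ consecutive bits per coordinate.

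A *block* $J$ is an interval of bit positions obtained by repeatedly halving $\{1,\dots,D\}$. Its halves are $J'$ and $J''$, and $v_J$ denotes the restriction of a string $v$ to $J$. Let $k_J=2n\lceil|J|/b\rceil$. Each block has a sign matrix $A_J$ with $L_J$ rows and one column for each string in $\{0,1\}^J$. The entries of $A_J$ form a $\beta_J$-biased vector from Theorem 3.2. Lemma 3.5 fixes $L_J$ and $\beta_J$. The seeds are drawn once and built into the weights.

**Implementation of Neural Network.** The encoder is as follows.

1. The code $c(v)\in\{\pm1\}^L$ concatenates, over all blocks $J$, column $v_J$ of $A_J$. Thus $L=\sum_JL_J$.
2. Apply Lemma 1.3 with $M$ shifts to the circuit $C=(c+1)/2$, and let $\phi(x)=\frac1M\sum_{r\in[M]}(2C_r(mx)-1)$.

The decoders are built from a *recovery circuit*, whose input is a vector $y=(y_J)_J$ of multiples of $\eta$.

3. Process the blocks from the smallest to the largest. The candidate set is $P_J=\{0,1\}$ if $|J|=1$, and $P_J=\operatorname{supp}\nu_{J'}\times\operatorname{supp}\nu_{J''}$ otherwise. Start from $\nu=0$ and repeat the following $\lceil\log_2(n/\eta)\rceil$ times. Compute
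$$u=\nu+\tfrac1{L_J}A_J^{\top}(y_J-A_J\nu)\tag{1}$$
on $P_J$. Let the new $\nu$ keep the $k_J$ entries of largest absolute value (all of them if there are fewer), and be zero elsewhere. Call the final vector $\nu_J$.
4. Let $\nu$ be the vector obtained at the full block, and let $W=\{v:\nu(v)>\theta\}$. Join two points of $W$ if their $\ell_\infty$ distance in the grid is at most $1$. For each connected component $Q$, round $\sum_{v\in Q}\nu(v)$ to the nearest integer. Output that many copies of $v_Q/m$, where $v_Q$ is the first point of $Q$.
5. Given $z\in\mathbb R^L$, let $w=(z+n+1)/\eta$. Apply Lemma 1.3 with $K=L+1$ shifts to the circuit that takes an integer vector $\hat w$ and runs steps 3 and 4 on $y=\eta\hat w-(n+1)$. The $r$th network and flag, evaluated at $w$, define $Y_r(z)$ and $F_r(z)$. Output bits are converted to coordinates and clipped to $[0,1]$.

**Correctness of Construction.**

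**Lemma 3.3.** *With probability at least $1-1/N$ over the seeds, the scheme is successful and tolerates noise $\eta$.*

The proof needs the matrices to preserve norms on the supports that step 3 can produce.

**Definition 3.4 (Admissible Set).** If $|J|=1$, every subset of $\{0,1\}^J$ is *admissible*. For a larger block, $S\subseteq\{0,1\}^J$ is admissible if $|S|\le k_J$ and $S\subseteq S'\times S''$ for admissible sets $S',S''$ of the two halves.

Write $\bar A_J=A_J/\sqrt{L_J}$, and let $\bar A_{J,T}$ be its submatrix with columns in $T$. The next lemma is proved in Appendix B.

**Lemma 3.5.** *There are powers of two $L_J=O(n|J|\log N)$, and biases with $\log(1/\beta_J)=O(n|J|\log^2N)$, for which the following holds with probability at least $1-1/N$. For every block $J$ and every union $T$ of three admissible subsets of $\{0,1\}^J$,*
$$\|\bar A_{J,T}^{\top}\bar A_{J,T}-I\|_{\mathrm{op}}\le1/8.\tag{2}$$

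*Proof of Lemma 3.3.* Assume (2). Fix any $X\in\Omega$ and any $z$ with $\|z-\Phi(X)\|_\infty\le\eta$. By Lemma 1.3, one of the $L+1$ flags is zero. We must show that every decoder whose flag is below $1$ is accurate.

*The input of the recovery circuit.* Let $e_v$ denote the one-hot vector of $v$, and define
$$\mu_J=\sum_{i=1}^n\frac1M\sum_{r\in[M]}e_{v_r(x_i)_J}.$$
This vector is nonnegative, has total mass $n$, and has marginals $\mu_{J'}$ and $\mu_{J''}$. As $r$ increases, each grid coordinate of $v_r(x)$ changes at most once, and only by $1$. A block meets $\lceil|J|/b\rceil$ grid coordinates, so
$$|\operatorname{supp}\mu_J|\le n(\lceil|J|/b\rceil+1)\le k_J .$$
By nonnegativity and induction, $\operatorname{supp}\mu_J$ is admissible.

All but at most $d$ terms in the average defining $\phi(x_i)$ equal $c(v_r(x_i))$, and the others lie in $[-1,1]^L$. Hence $\Phi(X)$ is within $2nd/M=\eta$ of $(A_J\mu_J)_J$ in every coordinate. The noise adds at most $\eta$. For a decoder whose flag is below $1$, the rounding in step 5 adds at most $\eta$ more. That decoder thus runs the recovery circuit exactly, on an input with
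$$\|y_J-A_J\mu_J\|_\infty\le3\eta\quad\text{for all }J.\tag{3}$$

*Recovering one block.* Let $E_J=\|\nu_J-\mu_J\|_2$. Fix $J$, and drop the subscript from $\mu_J$, $P_J$ and $\bar A_J$. Let $\mu'$ be the restriction of $\mu$ to $P$, and let $e=\|\mu-\mu'\|_2$. If $|J|=1$, then $e=0$. Otherwise, a string $(v',v'')$ outside $P$ has $\nu_{J'}(v')=0$ or $\nu_{J''}(v'')=0$. Nonnegativity gives $\sum_{v''}\mu(v',v'')^2\le\mu_{J'}(v')^2$, and likewise for the other half. Therefore
$$e^2\le E_{J'}^2+E_{J''}^2.\tag{4}$$

Consider one iteration $\nu\mapsto\nu^+$, which we analyze in the standard way (see [Fou11]). Both vectors have admissible supports by construction, so (2) applies to $T=\operatorname{supp}\nu\cup\operatorname{supp}\nu^+\cup\operatorname{supp}\mu$. Extend $u$ to all strings by formula (1). Then
$$u-\mu=(I-\bar A^\top\bar A)(\nu-\mu)+\bar A^\top\xi,\qquad\xi=(y_J-A_J\mu)/\sqrt{L_J}.$$
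By (3), $\|\xi\|_2\le3\eta$. By (2),
$$\|(u-\mu)_T\|_2\le\tfrac18\|\nu-\mu\|_2+4\eta .$$

Let $T'=\operatorname{supp}\nu^+\cup\operatorname{supp}\mu'\subseteq T\cap P$. The vector $\nu^+$ is a best $k_J$-sparse approximation to $u_P$, and $\mu'$ is $k_J$-sparse. Both vanish outside $T'$, so $\|\nu^+-u_{T'}\|_2\le\|\mu'-u_{T'}\|_2=\|(\mu-u)_{T'}\|_2$. The triangle inequality gives
$$\|\nu^+-\mu\|_2\le2\|(u-\mu)_T\|_2+e\le\tfrac14\|\nu-\mu\|_2+8\eta+e .$$
The initial error is at most $n$, so at the end $E_J\le\eta+\frac43(8\eta+e)$. Thus $E_J\le12\eta$ for single bits, and by (4), $E_J\le12\eta+2\max(E_{J'},E_{J''})$ for larger blocks. Induction gives $E_J\le12\eta(2|J|-1)$. At the full block,
$$\|\nu-\mu\|_\infty\le24D\eta\le\theta.\tag{5}$$

*Recovering the points.* By (5), $W\subseteq\operatorname{supp}\mu$, and $\mu(v)\le2\theta$ for $v\notin W$. The set $V_i=\{v_r(x_i):r\in[M]\}$ has at most $d+1$ points. They are within distance $1$ of each other and of $mx_i$. One of them has mass at least $1/(d+1)>2\theta$. Hence $V_i\cap W$ is a nonempty clique, and we assign $i$ to the component containing it.

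Suppose $n_Q$ indices are assigned to $Q$. Only these indices put mass on $Q$, and the rest of their mass lies outside $W$. Since $|\operatorname{supp}\mu|\le2nd$,
$$\Big|\sum_{v\in Q}\nu(v)-n_Q\Big|\le2nd\,(\theta+2\theta)=\tfrac38 .$$
So step 4 outputs exactly $n_Q$ copies of $v_Q/m$. Finally, $Q$ is covered by at most $n$ cliques, and a shortest path contains at most two points of each. Its diameter is therefore at most $2n-1$. Every $x_i$ assigned to $Q$ satisfies $\|x_i-v_Q/m\|_\infty\le2n/m\le\varepsilon$. ∎

**Complexity of the Network.**

1. The blocks of each size partition the $D$ positions, so $L=O(N\log^2N)=O(nd\ell^3)$.
2. Every seed has $O(N\log^2N)$ bits. By Theorem 3.2, $c$ has a constant-depth threshold circuit of size $\mathrm{poly}(N)$. Since $M=\mathrm{poly}(N)$, the deep version of Lemma 1.3 gives an encoder of size $\mathrm{poly}(N)$ and depth $O(\ell)$.
3. The recovery circuit stores vectors as lists of string–value pairs. There are at most $k_J^2$ candidates at a block, and their columns are generated by Theorem 3.2. Since $\eta$ and $L_J$ are powers of two, all arithmetic is exact on numbers of $O(\log^2N)$ bits. An iteration consists of signed sums and ranking by pairwise comparisons, so it has constant depth. There are $O(\log N)$ iterations on each of $O(\log N)$ levels. Step 4 finds components with $O(\log N)$ Boolean matrix squarings.
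4. In step 5, $z\in[-n-1,n+1]^L$, so the rounded integers have $O(\log N)$ bits.

Together with Proposition 1.2, this proves our main theorem.

**Theorem 3.6.** *There is a ReLU encoder $\phi:[0,1]^d\to[-1,1]^L$ with $L=O(nd\ell^3)$, size $\mathrm{poly}(n,d,\ell)$ and depth $O(\ell)$, and a number $\eta=\Omega(1/(nd^2\ell))$, with the following property. For every target there is a ReLU network $\rho$ of size $O(Ls)+\mathrm{poly}(n,d,\ell)$ and depth $t+O(\ell^2)$ such that*
$$|\rho(z)-f(X)|\le\delta+\Lambda\varepsilon\quad\text{whenever }X\in\Omega\text{ and }\|z-\Phi(X)\|_\infty\le\eta .$$
*Outside the copies of $g$, all weights are rationals of $O(\ell)$ bits. Random seeds yield such an encoder with probability at least $1-1/(nd)$.*

By the noise tolerance, each coordinate of $\phi(x_i)$ may be rounded to $O(\ell)$ bits before summing. Since the size depends only polylogarithmically on $1/\varepsilon$, no smoothness assumption is needed when the target is itself a network.

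**Corollary 3.7.** *Let $g$ be a ReLU network of size $s$ that is invariant on $\Omega$ and has weights of magnitude at most $2^B$, where $B\ge1$. For $0<\gamma\le1/2$, a ReLU Deep Sets network of size $\mathrm{poly}(n,d,s,B,\log(1/\gamma))$ approximates $g$ within $\gamma$ on $\Omega$. The same holds for every relational network $\psi(\sum_{i,j}\kappa(x_i,x_j))$ in which $\psi$ and $\kappa$ are ReLU networks of size $s$ with such weights.*

*Proof.* Summing products of absolute weights over all paths shows that $g$ is $\Lambda$-Lipschitz for $\Lambda=2^{(B+1)s}$. Apply Theorem 3.6 to $(g-\min_\Omega g)/\Lambda$ with $\delta=0$ and $\varepsilon=\gamma/\Lambda$, and undo the scaling. A relational network is an invariant network of size $O(n^2s)$. ∎

Uniform approximation implies approximation in $L^2$ for every probability measure on $\Omega$, so there is no separation in that sense either. The theorem also extends to maps with one output per point.

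**Corollary 3.8.** *Let $n\ge3$, and let $H:\Omega\to[0,1]^n$ be permutation equivariant and $\Lambda$-Lipschitz. Suppose a ReLU network $g$ of size $s$ and depth $t$ approximates its first coordinate within $\delta$. Then there are $\phi,\rho$ with the size, depth and dimension bounds of Theorem 3.6 such that $|\rho(\Phi(X),x_i)-H(X)_i|\le\delta+\Lambda\varepsilon$ for all $X$ and $i$.*

*Proof.* Let $X_{-i}$ be $X$ without its $i$th point. By equivariance, $H(X)_i=H(x_i,X_{-i})_1$, and this is invariant in $X_{-i}$. Use the scheme for $n-1$ points on $\Phi(X)-\phi(x_i)$, and pass $x_i$ directly to each copy of $g$. ∎

**Remark 3.9.** One copy of $g$ suffices if a failure probability $\alpha$ is allowed. In step 5, use $K\ge L/\alpha$ shifts, choose one $r$ uniformly, and output $g(Y_r(z))$. For each input, the flag is zero with probability at least $1-\alpha$. The size is then $O(s)+\mathrm{poly}(n,d,\ell)$.

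## 4 Lower Bounds

The factor $nd$ appears twice in Theorem 3.6. We explain here why each occurrence is needed, and give the statements and proofs in Appendix C.

**Latent Dimension.** If $L<(n-1)d$, the Borsuk–Ulam theorem gives two well-separated configurations of $n-1$ points with the same sum. Adding the same $n$th point to both preserves the collision. A small pairwise network can use that point as a query that tells the configurations apart. We do not claim this topological obstruction as new; see [WFE+22, AGA+23, SNS26] for bounds of this kind. We include a proof to show that it applies to targets with small networks, so that Theorem 3.6 is optimal up to logarithmic factors on its own class of targets.

**Number of Copies of the Target.** In a black-box simulation, some copy of the target must receive an approximate reordering of the input. For a configuration of $\lfloor n/2\rfloor$ antipodal pairs, that copy chooses continuously which point of each pair comes first. A cohomology argument shows that more than $\lfloor n/2\rfloor(d-1)$ such choices are needed to cover all configurations. The method is that of Smale [Sma87], and Dym, Lawrence and Siegel [DLS24] prove related limits on continuous canonicalization and frames. For $d\ge2$, the $nd+1$ copies in Theorem 2.2 are thus optimal up to a constant factor. We do not know whether a simulation that looks inside $g$ can achieve size $O(s)+\mathrm{poly}(n,d,\ell)$ uniformly.

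## A Omitted Proofs of Section 1

*Proof of Proposition 1.2.* Let $w_r=\mathrm{clip}(g(Y_r(z)))-F_r(z)$. If $F_r(z)<1$, then $\mathrm{clip}(g(Y_r(z)))$ is within $\delta+\Lambda\varepsilon$ of $f(X)$, so $w_r\le f(X)+\delta+\Lambda\varepsilon$. If $F_r(z)\ge1$, then $w_r\le0\le f(X)$. An index with $F_r(z)=0$ has $w_r\ge f(X)-\delta-\Lambda\varepsilon$. This proves the error bound. A binary tree of gates $\max(a,a')=a'+\mathrm{ReLU}(a-a')$ computes the maximum $w^*$.

For constant depth, let $R=\lceil1/\varepsilon\rceil$ and output
$$\frac1R\sum_{j\in[R]}\mathrm{clip}\Big(\sum_{r}\mathrm{ReLU}(Rw_r-j)\Big).$$
The $j$th term is $0$ if $j\ge Rw^*$, and is $1$ if $j+1\le Rw^*$. Since $w^*\le1$, the output is within $1/R$ of $\max(w^*,0)$. As $f(X)\ge0$, this number is at least as close to $f(X)$ as $w^*$ is. ∎

*Proof of Lemma 1.3.* Consider one input coordinate $w$, and let $y=w+r/K\in[0,2^b)$. The distance $\Delta_i$ from $y$ to $2^i\mathbb Z$ satisfies
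$$\Delta_b=\min(y,2^b-y),\qquad\Delta_i=\min(\Delta_{i+1},2^i-\Delta_{i+1}).$$
This is the triangle-wave network of [Tel16]. The flag of the coordinate is $\mathrm{ReLU}(2-4K\Delta_0)$. It is nonzero only if $\Delta_0<1/(2K)$. The numbers $w+r/K$ are spaced $1/K$ apart modulo $1$, so this happens for at most one $r$.

Set $y_{b-1}=y$. For $i=b-1,\dots,0$, compute
$$a_i=\mathrm{clip}(4K(y_i-2^i)),\qquad y_{i-1}=y_i-2^ia_i .$$
If the flag is below $1$, then $\Delta_0>1/(4K)$. Inductively, $y-y_i$ is an integer, so $|y_i-2^i|>1/(4K)$ and $a_i$ is the indicator of $y_i\ge2^i$. Hence the $a_i$ are the bits of $\lfloor y\rfloor$. This uses size and depth $O(b)$.

For the shallow version, define each bit by its correct value where $\Delta_0\ge1/(4K)$, and interpolate linearly elsewhere. The bits and the flag are then univariate piecewise linear functions with $O(2^b)$ breakpoints. One hidden layer computes them with size $O(b2^b)$.

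Let $G_r$ be the sum of the $q$ flags. To obtain $C_r$, feed the bits to $C$, and replace each gate $[\sum_j\alpha_ju_j\ge\tau]$ by $\mathrm{clip}(\sum_j\alpha_ju_j-\tau+1)$. The replacement agrees with the gate on Boolean inputs and always takes values in $[0,1]$. ∎

## B Omitted Proofs of Section 3

Small-bias matrices are known to be restricted isometries on sparse vectors [BFMM16]. We need a version whose number of rows depends on the number of admissible sets.

*Proof of Lemma 3.5.* Let $a_J$ be the number of admissible subsets of $\{0,1\}^J$. Such a set is specified by $S'$, $S''$, and at most $k_J$ elements of a set of size at most $k_J^2$. Hence $a_J\le a_{J'}a_{J''}(k_J^2+1)^{k_J}$, and $a_J=4$ if $|J|=1$. Summing over the blocks $I\subseteq J$,
$$\sum_Ik_I\le2n\sum_I\Big(1+\frac{|I|}b\Big)\le2n|J|\Big(2+\frac{\log_2D+1}b\Big)=O(n|J|),$$
because $D=db$ and $b\ge\log_2d$. Since $k_I\le2N$, we get $\log a_J=O(n|J|\log N)$.

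Fix a union $T$ of three admissible sets and a unit vector $v$ supported on $T$. Let
$$Z=\|\bar A_Jv\|_2^2-1=\frac1{L_J}\sum_{i=1}^{L_J}\ \sum_{a\ne a'\in T}A_J(i,a)A_J(i,a')\,v_av_{a'} .$$
If the signs are independent and uniform, $Z$ is an average of $L_J$ independent centered variables with bounded subexponential norm. Bernstein's inequality [Ver18, Theorem 2.8.1] gives $\Pr[|Z|>x]\le2\exp(-\Omega(L_J\min(x,x^2)))$. Integrating this bound yields an absolute constant $c\ge1$ such that
$$\mathbb E_{\mathrm{unif}}Z^p\le\big(c\sqrt{p/L_J}\big)^p\quad\text{for even }p\le L_J .$$

As a polynomial in the signs, $Z$ has coefficients of total absolute value at most $\|v\|_1^2\le3k_J$. For the multilinear reduction of $Z^p$, this total is at most $(3k_J)^p$. Passing to a $\beta_J$-biased distribution therefore changes $\mathbb EZ^p$ by at most $\beta_J(3k_J)^p$.

Let $p$ be the least even integer above $c'n|J|\log N$, for a large constant $c'$. Let $L_J$ be the least power of two above $(64c)^2p$, and let $\beta_J=(192k_J)^{-p}$. These have the stated orders. Now $\mathbb EZ^p\le2\cdot64^{-p}$, so Markov's inequality gives
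$$\Pr[|Z|>1/16]\le2\cdot4^{-p}.$$

The unit sphere of $\mathbb R^T$ has a $1/4$-net with at most $9^{3k_J}$ points. The operator norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net [Ver18, Sections 4.2 and 4.4]. So (2) fails for some $T$ with probability at most $a_J^3\cdot9^{3k_J}\cdot2\cdot4^{-p}$, which is at most $N^{-2}$ if $c'$ is large enough. There are fewer than $2D\le N$ blocks, and a union bound finishes the proof. ∎

## C Lower Bounds

In both proofs, let $\sigma=1/(8n)$ and $c_i=((4i-2)\sigma,\frac12,\dots,\frac12)$ for $1\le i\le n$. The $\ell_\infty$ balls of radius $\sigma$ around these centers lie in $[0,1]^d$ and are at least $2\sigma$ apart. Spheres are taken in the $\ell_\infty$ norm.

### C.1 Lower Bound: Latent Dimension

Let $e_1$ be the first coordinate vector, and define
$$\kappa(x,y)=\mathrm{ReLU}\Big(1-\frac{\|x+e_1/2-y\|_\infty}{\sigma}\Big),\qquad f(X)=\mathrm{clip}\Big(\sum_{i,j}\kappa(x_i,x_j)\Big).$$
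The function $\kappa$ has a ReLU network of size $O(d)$, and $f$ is $O(n^3)$-Lipschitz. Theorem 3.6 thus approximates $f$ within any constant error with $L=O(nd\log^3(nd))$.

**Theorem C.1.** *If $\phi:[0,1]^d\to\mathbb R^L$ is continuous and $L<(n-1)d$, then for every function $\rho$ there is an $X\in\Omega$ with $|\rho(\Phi(X))-f(X)|\ge1/2$.*

*Proof.* Consider the map $u\mapsto\sum_{i<n}\phi(c_i+\sigma u_i)$ on the unit sphere of $\mathbb R^{(n-1)d}$. By the Borsuk–Ulam theorem, it takes the same value at some $u$ and $-u$. Choose $j$ with $\|u_j\|_\infty=1$, and put $y=c_j+\sigma u_j+e_1/2$. Let $X^\pm$ consist of $y$ and the points $c_i\pm\sigma u_i$ for $i<n$. Then $\Phi(X^+)=\Phi(X^-)$.

The first coordinates of the points other than $y$ lie in $[\sigma,1/2-5\sigma]$. So only terms $\kappa(c_i\pm\sigma u_i,y)$ can be nonzero. In $X^+$, the term with $i=j$ equals $1$. In $X^-$, every point $c_i-\sigma u_i$ is at distance at least $2\sigma$ from $c_j+\sigma u_j$, so all terms vanish. Thus $f(X^+)=1$ and $f(X^-)=0$, while the network gives both the same output. ∎

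### C.2 Lower Bound: Copies of the Target

A *black-box simulation with $K$ copies* consists of a continuous encoder $\phi$, of any dimension, and a feedforward computation on $\Phi(X)$. Its gates are continuous functions, except for $K$ oracle gates that evaluate the target at a point of $\Omega$. The encoder and the ordinary gates do not depend on the target. Oracle gates may use the answers of earlier ones.

**Theorem C.2.** *Let $d\ge2$. Suppose a black-box simulation with $K$ copies has uniform error less than $1/(16n)$ on every invariant $1$-Lipschitz ReLU network $\Omega\to[0,1]$. Then $K>\lfloor n/2\rfloor(d-1)$. It suffices to assume this for networks of size $O(n^2d)$.*

*Proof.* Run the simulation with the zero target. The inputs $Y_1(X),\dots,Y_K(X)$ of the oracle gates are continuous invariant functions of $X$. For $X\in\Omega$, define the target
$$f_X(X')=\mathrm{ReLU}\Big(\sigma-\max_i\min_j\|x_i-x'_j\|_\infty\Big).$$
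It is invariant, $1$-Lipschitz, and has size $O(n^2d)$. Suppose $f_X(Y_k(X))=0$ for all $k$. By induction over the gates, the simulation then behaves identically on input $X$ for the targets $0$ and $f_X$. Since $f_X(X)=\sigma$, it errs by at least $\sigma/2=1/(16n)$ on one of them. Hence for every $X$ there is a $k$ with $f_X(Y_k(X))>0$.

Let $q=\lfloor n/2\rfloor$. For $u\in(S^{d-1})^q$, let $X(u)$ consist of the $2q$ points $c_i\pm\sigma u_i$, together with $c_{q+1}$ if $n$ is odd. As a multiset, $X(u)$ depends only on the image of $u$ in $\mathcal P=(\mathbb{RP}^{d-1})^q$. The open sets
$$U_k=\{[u]:f_{X(u)}(Y_k(X(u)))>0\}$$
therefore cover $\mathcal P$.

On $U_k$, each point of $X(u)$ is at distance less than $\sigma$ from some entry of $Y_k(X(u))$. The points of $X(u)$ are at least $2\sigma$ apart, so this defines a unique perfect matching, which is locally constant. Choose the sign of $u_i$ so that $c_i+\sigma u_i$ is matched to an earlier entry than $c_i-\sigma u_i$. This lifts the $i$th projection $U_k\to\mathbb{RP}^{d-1}$ continuously to $S^{d-1}$.

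We use three standard facts [Hat02, Section 3.2]. First,
$$H^*(\mathcal P;\mathbb F_2)=\mathbb F_2[t_1,\dots,t_q]/(t_1^d,\dots,t_q^d),$$
where $t_i$ comes from the generator of $H^1(\mathbb{RP}^{d-1};\mathbb F_2)$ on the $i$th factor. Second, this generator pulls back to zero on $S^{d-1}$, so every $t_i$ restricts to zero on every $U_k$. Third, if classes $\omega_1,\dots,\omega_K$ restrict to zero on the respective members of an open cover, their cup product is zero.

Consequently every monomial of degree $K$ in $t_1,\dots,t_q$ vanishes. Since $t_1^{d-1}\cdots t_q^{d-1}\ne0$, we must have $K>q(d-1)$. ∎
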